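# Leader-Follower Mean Field LQG Games beyond the Logarithmic Horizon: A Staircase Law and Equilibrium Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider leader-follower mean field linear-quadratic-Gaussian games in which each of $N$ followers observes only the leader and its own state. The followers have nondegenerate additive noise, possibly multiplicative noise, and stationary terminal weights. Their average enters their drifts, but not the diffusion coefficients or the leader's dynamics. We treat the case where the customary Hurwitz condition fails, so that fluctuations of the average grow at a rate $\lambda>0$. Strategies may be nonlinear Lipschitz functionals of the observed past, with arbitrarily large gains. Let the horizon be $\tau\log N/(2\lambda)$.

For cooperative followers, asymptotically optimal decentralized responses exist if $\tau<1$ and do not exist if $\tau>1$. With purely additive noise, one simple unstable eigenvalue and all others stable, the least optimality loss converges to $c_*\lfloor\tau\rfloor$ for noninteger $\tau$. Here $c_*$ is the value of a deterministic control problem.

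For noncooperative followers with additive noise and $\tau>1$, the mean field approximation itself fails. Along asymptotic Nash equilibria with bounded fourth moments, no process adapted to the leader's information approximates the average uniformly in mean square. For scalar models with a stable mean field equilibrium and deterministic initial follower states, we construct asymptotic equilibria in which the average performs $\lfloor\tau\rfloor$ independent Gaussian bursts of order one, again for noninteger $\tau$.

**Key words.** Stackelberg game, mean field team, decentralized control, nonclassical information, propagation of chaos

**MSC codes.** 49N80, 91A16, 91A65, 93A14, 93E20

## 1. Introduction

### 1.1. Background and Motivation

Mean field (MF) games and teams replace the average of many weakly coupled states by a process that every player can compute [7, 8, 14]. Each player then needs to observe only its own state. In leader-follower models this process is driven by the leader [16]. Wang, Zhang and Zhang [21] recently treated a linear-quadratic-Gaussian (LQG) model with cooperative followers and multiplicative noise. They proposed decentralized $(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibria with errors $O(N^{-1/2})$ on a fixed horizon. For teams without a leader, the loss per agent on a fixed horizon is $O(1/N)$ [9]. Convergence of closed-loop Nash equilibria on a fixed horizon is studied in [13].

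The constants in the LQG estimates depend on the horizon through the transition matrix of $A-BK+G$, where $K$ is the local feedback gain and $G$ is the coupling matrix; see [21, Appendix C]. The infinite-horizon theory in [18, 19, 20] imposes a Hurwitz condition on this matrix. That condition can fail even when the centralized solution is stable. Uniform-in-time results for centralized optima, such as [2], therefore do not settle the decentralized problem.

If the matrix has spectral abscissa $\lambda>0$, a fluctuation of size $N^{-1/2}$ reaches order one at time
$$T_N=\frac{\log N}{2\lambda},$$
as in the exit problem from an unstable point [11]. The standard MF strategy breaks down at that time. Other decentralized strategies might survive, because each follower's state carries a faint trace of the average. The followers can filter this trace and can signal to each other through it. The information pattern is nonclassical [22], and under such patterns linear strategies can be worse than nonlinear ones by an unbounded factor [17]. We ask how long the MF solution remains attainable with decentralized information, and what replaces it afterwards.

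### 1.2. Contribution and Novelty

We use the model of [21] with three changes. The followers receive nondegenerate additive noise. The average is absent from all diffusion coefficients and from the leader's dynamics. The followers' terminal weights are the stationary Riccati solutions, and the leader has no terminal cost. The leader may use any control adapted to its own information that keeps the fourth moment of its state bounded. For $\lambda>0$ and horizons $T\sim\tau T_N$, the results are the following.

- **A sharp threshold** (Theorem 4.2). The least loss of decentralized cooperative followers tends to zero for $\tau<1$ and stays away from zero for $\tau>1$. This holds in every dimension, with multiplicative noise and indefinite weights, whenever two algebraic Riccati equations have stabilizing solutions.

- **A staircase law** (Theorem 4.3). Suppose the noise is additive, one simple eigenvalue is unstable, and the others are stable. Then the least loss tends to $c_*\lfloor\tau\rfloor$ for noninteger $\tau$. Linear strategies with memory attain this limit, and nonlinear ones cannot improve it. In the scalar case $c_*=2R\lambda^2\sigma^2/(BG)^2$.

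- **Failure of the MF limit in the game** (Theorems 5.1 and 5.3). With additive noise and $\tau>1$, every asymptotic Nash equilibrium with bounded fourth moments has aggregate fluctuations of order one that the leader's noise does not explain. For scalar models with a stable MF equilibrium and deterministic initial follower states, we construct such equilibria and identify their limit as a sequence of Gaussian bursts.

All lower bounds come from one inequality, Lemma 3.1. It limits how strongly a decentralized population can react to its own average, and it holds for each finite $N$.

Several ingredients have earlier sources. The proof of Lemma 3.1 combines duplicated variables [15], sign symmetrization of self-normalized sums [4], and a Girsanov transformation of the particle system, as in [12]. The inequality is related to the fluctuation-response inequality of [3]. Time-varying controllers are a classical way to overcome limits of time-invariant ones [1, 10]. The constant $c_*$ has the form of a Freidlin–Wentzell quasipotential [5]. The mechanism behind the bursts resembles the Grossman–Stiglitz paradox [6]: if the average were predictable, no selfish follower would track it, and then it would not remain predictable.

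### 1.3. Organization and Notation

Section 2 states the model. Section 3 gives the limits of decentralized stabilization and a strategy that meets them. Sections 4 and 5 treat cooperative and noncooperative followers. Section 6 contains an example, and Section 7 lists open questions. The longer proofs are in the appendices.

*Notation.* We write $|z|_Q^2=z^\top Qz$ and $z^{(N)}=\frac1N\sum_{i=1}^Nz_i$. The letter $c$ denotes a positive constant, independent of $N$ and $T$, that may change between lines. Unless stated otherwise, limits are taken as $N\to\infty$. The symbols $o_P(1)$ and $O_P(1)$ denote convergence to zero in probability and boundedness in probability.

## 2. Problem Formulation

The states of the leader and the followers satisfy
$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0)dt+(C_0x_0+D_0u_0+\sigma_0)dW_0,\\
dx_i&=(Ax_i+Bu_i+Gx^{(N)}+Fx_0)dt+b_i\,d\tilde W_i+\sigma\,dW_i,\\
b_i&=Cx_i+Du_i+\bar Fx_0,
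\end{aligned}\tag{2.1}
$$
with $x_i(0)=\xi_i$ for $0\le i\le N$. For $i\ge1$, $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The Brownian motions $W_0$ and $\tilde W_i$ are scalar, and $W_i$ is $n$-dimensional. All coefficients are constant.

Let $\mathcal F_t$ be generated by all initial states and noises up to time $t$, and $\mathcal F^0_t$ by $\xi_0$ and $W_0$. Follower $i$ knows
$$\mathcal F^i_t=\mathcal F^0_t\vee\sigma(x_i(s):s\le t).$$

**(A1)** The initial states and Brownian motions are mutually independent. For $i\ge1$, $\mathbb E\xi_i=\bar\xi$ and $\mathbb E|\xi_i|^2\le c_0$. The matrix $\sigma$ is invertible.

Let $Q,R$ be symmetric, possibly indefinite, weights and let $\Gamma$ be an $n\times n$ matrix.

**(A2)** There are symmetric $P,\Pi$ with $\Upsilon:=R+D^\top PD>0$ and
$$
\begin{aligned}
&A^\top P+PA+C^\top PC+Q=K^\top\Upsilon K,\\
&(A+G)^\top\Pi+\Pi(A+G)+C^\top PC+(I-\Gamma)^\top Q(I-\Gamma)=\bar K^\top\Upsilon\bar K,
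\end{aligned}\tag{2.2}
$$
where $K=\Upsilon^{-1}(B^\top P+D^\top PC)$ and $\bar K=\Upsilon^{-1}(B^\top\Pi+D^\top PC)$. The system $[A-BK,\,C-DK]$ is mean-square stable, and $A+G-B\bar K$ is Hurwitz.

Put
$$\hat A=A-BK,\quad \mathcal A=\hat A+G,\quad \tilde K=\bar K-K,\quad \bar A=\mathcal A-B\tilde K,\quad H=\sigma^{-1}G.$$
Thus $\hat A$ and $\bar A$ are Hurwitz.

**(A3)** The spectral abscissa $\lambda$ of $\mathcal A$ is positive.

The costs are
$$
\begin{aligned}
J_0&=\mathbb E\int_0^T\big(|x_0-\Gamma_0x^{(N)}|^2_{Q_0}+|u_0|^2_{R_0}\big)dt,\\
J_i&=\mathbb E\Big[\int_0^T\big(|x_i-\Gamma x^{(N)}-\Gamma_1x_0|_Q^2+|u_i|_R^2\big)dt+|x_i(T)|_P^2+|x^{(N)}(T)|^2_{\Pi-P}\Big],
\end{aligned}
$$
and $J_{\rm soc}=\frac1N\sum_iJ_i$. The terminal weights remove the boundary layer of the social problem at $T$. As in [21], costs are not divided by $T$.

We use three sets of controls.

- $\mathcal U_0$ consists of the square-integrable $\mathcal F^0$-adapted $u_0$ with $\sup_{t\le T}\mathbb E|x_0(t)|^4\le c_0$. We assume it is nonempty.
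- $\mathcal U_c$ consists of all square-integrable $\mathcal F$-adapted $u=(u_1,\dots,u_N)$.
- $\mathcal U_d$ consists of the profiles of *local strategies* $u_i(t)=\gamma_i(t,x_i(\cdot))$. For each continuous path $x$, the process $\gamma_i(\cdot,x)$ is $\mathcal F^0$-progressive and square integrable, and
$$|\gamma_i(t,x)-\gamma_i(t,x')|\le L_i\sup_{s\le t}|x(s)-x'(s)|.$$

The constants $L_i$ are arbitrary and may depend on $N$ and $T$. They make the closed loop well posed and enter none of the lower bounds.

**Definition 2.1.** Fix $u_0\in\mathcal U_0$. A response $u\in\mathcal U_d$ is *$\varepsilon$-optimal* if
$$\mathcal L(u):=J_{\rm soc}(u)-\inf_{\mathcal U_c}J_{\rm soc}\le\varepsilon.$$
It is *$\varepsilon$-Nash* if no follower can lower its cost by more than $\varepsilon$ by changing its local strategy while the other maps $\gamma_j$ stay fixed.

An *$(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibrium* consists of a rule that assigns an $\varepsilon_1$-optimal (or $\varepsilon_1$-Nash) response to each $u_0$, and a control that minimizes $J_0$ under this rule to within $\varepsilon_2$.

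Throughout, $T\ge1$ and $u_0\in\mathcal U_0$ may depend on $N$. The horizon has *size* $\tau$ if $T/T_N\to\tau$. We study two problems.

**(PS)** Determine the least loss $\varepsilon^*=\inf_{u\in\mathcal U_d}\mathcal L(u)$.

**(PN)** Describe $x^{(N)}$ along $\varepsilon_N$-Nash responses with $\varepsilon_N\to0$.

*Remark 2.2.* The form of (2.1) excludes noiseless measurements of the average. If $x^{(N)}$ entered a diffusion coefficient or the leader's equation, a follower could read information about it from a quadratic variation or from the pair $(x_0,W_0)$.

## 3. Decentralized Stabilization of the State Average

Given $\mathcal F^0$-adapted processes $\bar x,\bar u$, write
$$y=x^{(N)}-\bar x,\qquad u_i=\bar u-K(x_i-\bar x)+v_i.\tag{3.1}$$
We call $v_i$ the *correction*. The usual MF strategies have $v_i=0$.

### 3.1. A Response Inequality

Fix $u\in\mathcal U_d$ and $t_0<T$. Run a second copy of the closed-loop system, marked by primes. It shares the initial states, all of $W_0$, and the followers' noises up to $t_0$. After $t_0$ its followers receive independent noise increments. The two copies are conditionally independent and identically distributed given $\mathcal F_{t_0}\vee\mathcal F_T^0$. For $t\ge t_0$ define
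$$Z=\sqrt N(y-y'),\quad V=\frac1{\sqrt N}\sum_i(v_i-v_i'),\quad \alpha=\frac1{2N}\sum_i|v_i-v_i'|_\Upsilon^2,\quad S(t)=\int_{t_0}^t|HZ|^2ds.$$
Then
$$dZ=(\mathcal AZ+BV)dt+d\mathcal M,\qquad Z(t_0)=0,\tag{3.2}$$
where $\mathcal M$ is a martingale with
$$d\langle\mathcal M\rangle=\Big(2\sigma\sigma^\top+\frac1N\sum_i(b_ib_i^\top+b_i'b_i'^\top)\Big)dt.$$

**Lemma 3.1.** *Assume (A1)–(A2). Let $\theta\in(0,1)$ and $a>0$. Let $\omega\ge0$ be a bounded deterministic function, and put $\Lambda(t)=\int_{t_0}^t\omega\alpha\,ds$. Then*
$$\mathbb E\int_{t_0}^T\omega\,\big(|V|_\Upsilon^2-\theta^{-2}\alpha S\big)^+\mathbf 1_{\{\Lambda\le a\}}dt\le c_\theta\,a,\tag{3.3}$$
*where $c_\theta$ depends only on $\theta$.*

*Proof.* See Appendix A. □

Up to a bounded error, the squared collective response is thus at most the effort $\alpha$ multiplied by the signal energy $S$ received so far.

### 3.2. The Cost of Stabilization

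Small corrections cannot hold the average in place beyond $T_N$.

**Proposition 3.2.** *Assume (A1)–(A3), and let the horizon have size $\tau\in(1,\infty)$. No sequence in $\mathcal U_d$ has all three of the following properties:*

*(a) $\sup_{s\le T-1}\frac1N\sum_i\mathbb E\int_s^{s+1}|b_i|^2dt$ is bounded;*

*(b) $y(T)=O_P(1)$;*

*(c) $\sup_{s\le T-1}\frac1N\sum_i\int_s^{s+1}|v_i|^2dt=o_P(1)$.*

*Proof.* See Appendix A. □

To find the exact effort needed, we use two more assumptions.

**(A4)** $C=0$, $D=0$ and $\bar F=0$. In particular, $\Upsilon=R$.

**(A5)** $\lambda$ is a simple eigenvalue of $\mathcal A$, and all other eigenvalues have negative real parts.

Under (A5), let $\mathbf e$ and $p$ be right and left eigenvectors for $\lambda$. Since $\hat A$ is Hurwitz, $G\mathbf e\ne0$, and we normalize $|H\mathbf e|^2=2\lambda$. Since $(\mathcal A,B)$ is stabilizable, $p^\top B\neq0$ and $\mathbf e$ lies in the controllable subspace $\mathcal C$ of $(\mathcal A,B)$. Define
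$$c_*=\inf\left\{\int_0^{t_1}\frac{|v(t)|_R^2\,dt}{1+\int_0^t|Hz|^2ds}\ :\ t_1>0,\ \dot z=\mathcal Az+Bv,\ z(0)=\mathbf e,\ p^\top z(t_1)=0\right\}.\tag{3.4}$$

**Proposition 3.3.** *Assume (A1)–(A5). Fix $\delta,M>0$ and an $m\times n$ matrix $K'$. Consider a sequence in $\mathcal U_d$ and intervals $\mathcal I\subset[0,T]$ of length $(1+\delta)T_N$ such that*
$$\int_{\mathcal I}\rho\,dt\le M,\qquad \rho:=\mathbb E|y|^2+\frac1N\sum_i\mathbb E|v_i|^2.$$
*Then*
$$\liminf\frac1N\sum_i\mathbb E\int_{\mathcal I}|v_i+K'y|_R^2\,dt\ge c_*.\tag{3.5}$$

*Proof.* See Appendix A. □

### 3.3. Resets

Assume (A1)–(A5), and suppose
$$\dot{\bar x}=(A+G)\bar x+B\bar u+Fx_0,\qquad\bar x(0)=\bar\xi.\tag{3.6}$$
With $\tilde x_i=x_i-\bar x$, follower $i$ can compute the signal
$$dI_i:=\sigma^{-1}\big[d\tilde x_i-(\hat A\tilde x_i+Bv_i)dt\big]=Hy\,dt+dW_i.$$

A *pulse* is a solution of $\dot z=\mathcal Az+Bv$ on an interval $[t_1,t_2]$ such that $v$ is bounded and vanishes near $t_1$, $z(t_1)$ is a nonzero multiple of $\mathbf e$, and $z(t_2)=0$. In the associated *reset*, every follower applies
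$$v_i(t)=\int_{t_1}^tk(t,s)\,dI_i(s),\qquad k(t,s)=\frac{v(t)(Hz(s))^\top}{\int_{t_1}^t|Hz|^2},\qquad t\in[t_1,t_2].\tag{3.7}$$
Between resets, $v_i=0$. Integration by parts turns (3.7) into a linear Volterra equation for $v_i$ in terms of $\tilde x_i$. Hence this is a local strategy.

Averaging over $i$ gives a closed linear equation for $y$, driven by $W^{(N)}$. Because $\int_{t_1}^tk(t,s)Hz(s)ds=v(t)$, the pulse solves this equation without noise. Therefore, during a reset,
$$y(t)=\Psi(t)y(t_1)+y^\circ(t),\qquad \Psi(t)z(t_1)=z(t),\qquad\Psi(t_2)\mathbf e=0.\tag{3.8}$$
Here $\Psi$ is deterministic, $y^\circ$ is linear in the increments of $W^{(N)}$ on $[t_1,t_2]$, and $\mathbb E\sup|y^\circ|^2\le c/N$.

A reset thus erases the unstable part of $y$, even when $y$ is far too small for any follower to detect. The price is the noise that each follower feeds into its own control:
$$\mathbb E\int_{t_1}^{t_2}\Big|\int_{t_1}^tk\,dW_i\Big|_R^2dt=\int_{t_1}^{t_2}\frac{|v(t)|^2_R}{\int_{t_1}^t|Hz|^2}\,dt.\tag{3.9}$$

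## 4. Solutions with Cooperative Followers

### 4.1. The MF Social Control Problem for $N$ Followers

Define
$$
\begin{aligned}
\varphi(t)&=\mathbb E\Big[\int_t^Te^{\bar A^\top(s-t)}\big(\Pi F+(C-D\bar K)^\top P\bar F-(I-\Gamma)^\top Q\Gamma_1\big)x_0(s)\,ds\,\Big|\,\mathcal F^0_t\Big],\\
\bar u&=-\bar K\bar x-\Upsilon^{-1}(B^\top\varphi+D^\top P\bar Fx_0),
\end{aligned}\tag{4.1}
$$
with $\bar x$ given by (3.6). Since $\bar A$ is Hurwitz, $\bar x$ and $\bar u$ have uniformly bounded second moments. With the notation (3.1), set
$$w_i=v_i+\tilde Ky,\qquad r(t)=\frac1N\sum_i\mathbb E|w_i(t)|^2_\Upsilon,\qquad\mathcal R=\int_0^Tr\,dt.$$

**Lemma 4.1.** *Assume (A1)–(A2). There is $\mu_0>0$ such that, for all large $N$ and all $T$, $u_0\in\mathcal U_0$ and $u\in\mathcal U_c$,*
$$|\mathcal L(u)-\mathcal R|\le\frac{c(T+\mathcal R)}N,\qquad \mathbb E|y|^2\le c\Big(\bar r+\frac1N\Big),\qquad\frac1N\sum_i\mathbb E|b_i|^2\le c(1+r+\bar r),\tag{4.2}$$
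*where $\bar r(t)=\int_0^te^{-\mu_0(t-s)}r(s)ds$.*

*Proof.* See Appendix B. □

**Theorem 4.2** (threshold). *Assume (A1)–(A3), and let the horizon have size $\tau<\infty$.*

*(i) If $\tau<1$, the MF strategy $v_i=0$ has loss tending to zero.*

*(ii) If $\tau>1$, then $\liminf\varepsilon^*>0$.*

**Theorem 4.3** (staircase law). *Assume (A1)–(A5). Then $0<c_*<\infty$. If the horizon has finite noninteger size $\tau$, then*
$$\lim\varepsilon^*=c_*\lfloor\tau\rfloor.\tag{4.3}$$
*If $T/T_N\to\infty$, then*
$$\frac{\varepsilon^*}{T}=\frac{2\lambda c_*+o(1)}{\log N}.\tag{4.4}$$
*Periodic resets attain both limits. If $n=m=1$, then*
$$c_*=\frac{2R\lambda^2\sigma^2}{B^2G^2}.\tag{4.5}$$

*Proof of Theorems 4.2 and 4.3.* See Appendix B. □

### 4.2. Optimization for the Leader

Let $\bar J_0(u_0)$ be the leader's cost with $x^{(N)}$ replaced by $\bar x$. Under resets, $y$ is centered, independent of $\mathcal F_T^0$, and unaffected by $u_0$. Hence
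$$J_0=\bar J_0(u_0)+\mathbb E\int_0^T|\Gamma_0y|^2_{Q_0}dt,\tag{4.6}$$
and the last term does not depend on $u_0$. Theorem 4.3 holds for every sequence of leader controls, so it holds uniformly over $\mathcal U_0$. This proves the following.

**Corollary 4.4.** *Assume (A1)–(A5), and let the horizon have finite noninteger size $\tau$. Any $\varepsilon_2$-minimizer of $\bar J_0$ over $\mathcal U_0$, together with the resets of Theorem 4.3, is a $(c_*\lfloor\tau\rfloor+o(1),\varepsilon_2)$-Stackelberg equilibrium with cooperative followers. No such equilibrium has an asymptotically smaller first error.*

## 5. Solutions with Noncooperative Followers

### 5.1. The Nash Game for $N$ Followers

Cooperative followers pay for a reset while $y$ is still negligible. A selfish follower has no reason to do so, and the next theorem shows the consequence. Put
$$f(x,x_0)=(PG-Q\Gamma)x+(PF-Q\Gamma_1)x_0,\qquad\gamma_0=\int_0^\infty\big\|R^{-1/2}B^\top e^{\hat A^\top t}(PG-Q\Gamma)\big\|\,dt.$$

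**Theorem 5.1** (failure of the MF limit). *Assume (A1)–(A4), and let the horizon have size $\tau\in(1,\infty)$. Consider $\varepsilon_N$-Nash responses with $\varepsilon_N\to0$ and*
$$\sup_{N,i,t}\mathbb E\big(|x_i(t)|^4+|u_i(t)|^4\big)<\infty.\tag{5.1}$$
*For every sequence of continuous $\mathcal F^0$-adapted processes $\bar x$,*
$$\liminf\ \mathbb E\sup_{t\le T}|x^{(N)}(t)-\bar x(t)|^2>0.\tag{5.2}$$
*If also (A5) holds and $\tau$ is not an integer, then*
$$\liminf\ \mathbb E\int_0^T|x^{(N)}-\bar x|^2dt\ge c_*\lfloor\tau\rfloor/\gamma_0^2.\tag{5.3}$$

*Proof.* See Appendix C. □

We next construct such responses. Let $n=m=1$, and put
$$\mu=-\hat A>0,\qquad\kappa=B^2(PG-Q\Gamma)/R.$$
The followers' MF equilibrium solves (3.6) with
$$\bar u(t)=-K\bar x(t)-\frac BR\,\mathbb E\Big[\int_t^Te^{-\mu(s-t)}f(\bar x(s),x_0(s))ds\,\Big|\,\mathcal F_t^0\Big].\tag{5.4}$$
Its characteristic equation is $(s-\lambda)(s-\mu)=\kappa$. We assume $\kappa>\lambda\mu$. This gives a negative root and makes the MF equilibrium stable.

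**Lemma 5.2.** *If $\kappa>\lambda\mu$, there is a positive $\zeta\in L^2(\mathbb R)$ such that*
$$\dot\zeta=\lambda\zeta-\kappa\frac{\Sigma}{1+\Sigma}\,q,\qquad q(t)=\int_t^\infty e^{-\mu(s-t)}\zeta(s)ds,\qquad\Sigma(t)=H^2\int_{-\infty}^t\zeta^2ds.\tag{5.5}$$

**Theorem 5.3** (bursts). *Assume (A1)–(A4), $n=m=1$, $\kappa>\lambda\mu$, and $\xi_i=\bar\xi$ for $i\ge1$. Let the horizon have finite noninteger size $\tau>1$. Then (3.6), (5.4) has a solution $\bar x$, and there are $\varepsilon_N$-Nash responses satisfying (5.1), with $\varepsilon_N\to0$, for which*
$$x^{(N)}(t)=\bar x(t)+\sum_{j=1}^{\lfloor\tau\rfloor}U_j\,\zeta(t-t_j)+\varrho(t),\qquad\mathbb E\Big[\sup_{t\le T}\varrho^2+\int_0^T\varrho^2dt\Big]\to0.\tag{5.6}$$
*Here $\zeta$ is the profile constructed in Lemma 5.2, the times $t_j$ are deterministic with $t_j/T_N\to j$, and the $U_j$ are independent standard normal variables, independent of $\mathcal F_T^0$.*

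*Proof of Lemma 5.2 and Theorem 5.3.* See Appendix C. □

In (5.5), $\Sigma/(1+\Sigma)$ is the weight that a follower's estimate of $U_j$ gives to its own observations. A burst grows until the followers can see it. Their selfish reaction then removes it, and the next burst starts from fresh noise.

### 5.2. Optimization for the Leader

The responses in Theorem 5.3 are resets that do not depend on $u_0$, and all estimates are uniform over $\mathcal U_0$. Thus (4.6) applies, with $\bar J_0$ now computed from (5.4). Combining it with (5.6) gives the following.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, any $\varepsilon_2$-minimizer $u_0^*$ of $\bar J_0$, together with those responses, is an $(o(1),\varepsilon_2)$-Stackelberg equilibrium with noncooperative followers. The leader's cost is*
$$J_0=\bar J_0(u_0^*)+\lfloor\tau\rfloor\,\Gamma_0^\top Q_0\Gamma_0\int_{\mathbb R}\zeta^2dt+o(1).$$

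## 6. Example

Take $n=m=1$, additive noise, deterministic initial follower states, and
$$A=\Gamma=0,\qquad B=Q=R=\sigma=1,\qquad G=2.$$
Then $P=1$, $\Pi=2+\sqrt5$, $\lambda=\mu=1$, $\kappa=2$ and $T_N=\frac12\log N$. Both the centralized optimum and the MF equilibrium are stable. Let $T=\tau T_N$ with noninteger $\tau>1$.

Under the social MF strategy, $\mathbb Ey(t)^2=(e^{2t}-1)/(2N)$. By Lemma 4.1 its loss is asymptotic to $\frac{3+\sqrt5}2N^{\tau-1}$. The least decentralized loss tends instead to $\lfloor\tau\rfloor/2$.

For noncooperative followers, $\gamma_0=2$. Every asymptotic equilibrium satisfying (5.1) has an integrated mean-square deviation from the MF path of at least $\lfloor\tau\rfloor/8-o(1)$.

## 7. Concluding Remarks

In the unstable case, $\log N/(2\lambda)$ is the horizon at which decentralized followers can no longer reproduce the MF solution. Under the assumptions of Theorem 4.3, cooperative followers then pay a fixed amount for each such period. Under those of Theorem 5.1, noncooperative followers generate aggregate fluctuations of order one.

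We have not determined the exact loss for integer $\tau$, for several unstable eigenvalues, or with multiplicative noise. We also do not claim that the profile in (5.5) is unique, or that every asymptotic equilibrium has the form (5.6).

## Appendix A. Proofs for Section 3

*Proof of Lemma 3.1.* Put $z=Z/\sqrt N$ and
$$\Theta_0(t)=\frac12\sum_i\int_{t_0}^t(Hz)^\top d(W_i-W_i'),\qquad\Theta=\Theta_0+\frac S4.$$
Then $\langle\Theta_0\rangle=S/2$, so $e^{-\Theta}$ is a stochastic exponential.

Rewrite the two copies in terms of $W_i+\frac12\int_{t_0}^\cdot Hz\,ds$ and $W_i'-\frac12\int_{t_0}^\cdot Hz\,ds$. Both then solve (2.1) with their own average replaced by the pooled average $\frac12(x^{(N)}+x'^{(N)})$. This pooled system has Lipschitz coefficients, and hence a unique global solution.

By Girsanov's theorem, stopped when $S$ reaches $j$, the expectation $\mathbb E[e^{-\Theta(T)}\mathbf 1_{\{S(T)<j\}}]$ equals the probability of $\{S(T)<j\}$ for the pooled system. This tends to one as $j\to\infty$. Thus $d\mathbb Q=e^{-\Theta(T)}d\mathbb P$ is a probability measure, under which the states have the law of the pooled system.

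That law is invariant under exchanging the paths $x_i$ and $x_i'$, separately for each $i$. Since strategies are local, such an exchange changes the sign of $v_i-v_i'$. It preserves the other differences, as well as $\alpha$ and $\Lambda$.

Let $\epsilon_i$ be independent random signs and $g$ a standard Gaussian vector. If $\sum_i|a_i|^2=1$, then
$$\mathbb Ee^{\frac\theta2|\sum\epsilon_ia_i|^2}=\mathbb Ee^{\sqrt\theta\sum\epsilon_ig^\top a_i}\le\mathbb Ee^{\frac\theta2\sum(g^\top a_i)^2}=\det\Big(I-\theta\sum_ia_ia_i^\top\Big)^{-1/2}\le(1-\theta)^{-1/2}.$$
Set $\Xi=|V|_\Upsilon^2/(2\alpha)$, with $\Xi=0$ when $\alpha=0$. Apply the last bound to the normalized vectors $\Upsilon^{1/2}(v_i-v_i')$ and average over all exchanges. This gives
$$\mathbb E\int_{t_0}^T\omega\alpha\,e^{\theta\Xi/2-\Theta}\mathbf 1_{\{\Lambda\le a\}}dt=\mathbb E_{\mathbb Q}\int_{t_0}^T\omega\alpha\,e^{\theta\Xi/2}\mathbf 1_{\{\Lambda\le a\}}dt\le\frac a{\sqrt{1-\theta}}.\tag{A.1}$$

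Next let
$$\Theta_*=\sup_t\Big(\Theta-\frac S{4\theta}\Big)=\sup_t\Big(\Theta_0-\frac{1-\theta}{2\theta}\langle\Theta_0\rangle\Big)\ge0.$$
The exponential supermartingale inequality gives $\mathbb P(\Theta_*\ge x)\le e^{-x(1-\theta)/\theta}$. Hence $\mathbb E\Theta_*\le\theta/(1-\theta)$. Since $x\le e^x$,
$$\frac{\theta\Xi}2\le\frac S{4\theta}+\Theta_*+e^{\theta\Xi/2-\Theta}.$$
Multiplying by $4\alpha/\theta$, we obtain
$$\big(|V|^2_\Upsilon-\theta^{-2}\alpha S\big)^+\le\frac{4\alpha}\theta\big(\Theta_*+e^{\theta\Xi/2-\Theta}\big).$$
Now (3.3) follows from (A.1) and $\int\omega\alpha\mathbf 1_{\{\Lambda\le a\}}dt\le a$. □

*Proof of Proposition 3.2.* Suppose (a)–(c) hold, and take $t_0=0$. Choose $\gamma\in(\lambda/\tau,\lambda)$ that is not the real part of an eigenvalue of $\mathcal A$. Put $\omega=e^{-2\gamma t}$ and $\|Z\|_\gamma^2=\int_0^T\omega|Z|^2dt$.

By (c), $\bar\alpha:=\sup_s\int_s^{s+1}\alpha\,dt=o_P(1)$, so $\Lambda(T)=o_P(1)$. Lemma 3.1, with $a$ arbitrarily small, gives
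$$\int_0^T\omega\,(|V|^2_\Upsilon-4\alpha S)^+dt=o_P(1).$$
By Fubini's theorem, $\int_0^T\omega\alpha S\,dt\le c\bar\alpha\|Z\|_\gamma^2$. Therefore
$$\|V\|_\gamma\le o_P(1)\,(1+\|Z\|_\gamma).\tag{A.2}$$

The process $e^{-\gamma t}Z$ solves a linear equation with the hyperbolic matrix $\mathcal A-\gamma I$. Express its stable part from time $0$ and its unstable part from time $T$. The resulting kernels are deterministic and decay exponentially. Young's inequality, the Itô isometry and (a) give
$$\|Z\|_\gamma\le c\|V\|_\gamma+ce^{-\gamma T}|Z(T)|+O_P(1).$$
By (b) and $\gamma\tau>\lambda$, the middle term is $o_P(1)$. Together with (A.2), this yields $\|V\|_\gamma=o_P(1)$.

Take $p\ne0$ with $p^*\mathcal A=\nu p^*$ and $\operatorname{Re}\nu=\lambda$. By (3.2),
$$U:=\int_0^Te^{-\nu t}p^*d\mathcal M=e^{-\nu T}p^*Z(T)-\int_0^Te^{-\nu t}p^*BV\,dt=o_P(1).$$
By (a), $\mathbb E|U|^2$ is bounded, so $\mathbb E|U|^{3/2}\to0$. But the total quadratic variation of this martingale is at least $2|\sigma^\top p|^2\int_0^1e^{-2\lambda t}dt>0$. This contradicts the Burkholder–Davis–Gundy and Doob inequalities. □

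The proof of Proposition 3.3 uses a deterministic lemma.

**Lemma A.1.** *Assume (A1)–(A5), and let $c'<c_*$. There are $\beta,c>0$ with the following property. Let $\dot z=\mathcal Az+Bv$ on $[0,t_1]$, with $z(0)\in\mathcal C$ and $|z(0)-\mathbf e|\le\beta$. Put $s(t)=1+\int_0^t|Hz|^2$. If $\int_0^{t_1}|v|_R^2/s\,dt\le c'$, then for $t\le t_1$,*
$$\int_0^t|z|^2\le c\,s(t),\qquad|\log s(t)-2\lambda t|\le c(1+\sqrt t).$$

*Proof.* We have $\dot z=\hat Az+\sigma Hz+Bv$ with $\hat A$ Hurwitz, and $\int_0^t|v|_R^2\le c's(t)$. Hence $|z(t)|^2+\int_0^t|z|^2\le c\,s(t)$.

Fix $t$, and extend $z|_{[0,t]}$ in both directions. On $[-1,0]$, join $e^{-\lambda}\mathbf e$ to $z(0)$ with a control of $L^2$ norm $O(\beta)$. This is possible because $z(0)-\mathbf e\in\mathcal C$, and it gives $e^{-2\lambda}+\int_{-1}^0|Hz|^2=1+O(\beta)$. On $[t,t+1]$, steer $p^\top z$ to zero with a control of norm at most $c|p^\top z(t)|$.

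After a time shift and multiplication by $e^\lambda$, the extended path is admissible in (3.4). Thus
$$c_*\le(1+O(\beta))c'+O(\beta^2)+c\,|p^\top z(t)|^2/s(t).$$
For small $\beta$, the ratio $|p^\top z|/\sqrt s$ is therefore bounded above and away from zero. Finally,
$$\frac d{dt}\log|p^\top z|=\lambda+\frac{p^\top Bv}{p^\top z}.$$
The last term is at most $c|v|/\sqrt s$ in absolute value. By the Cauchy–Schwarz inequality, its integral over $[0,t]$ is $O(\sqrt t)$. □

*Proof of Proposition 3.3.* We may assume $c_*>0$. Fix $0<c_1<c_2<c_3<c_*$ and $\theta\in(0,1)$ with $c_2<\theta^2c_3$. Fix $\eta>0$ with $\sqrt{c_1}+\|R^{1/2}K'\|\eta\le\sqrt{c_2}$, and let $0<\epsilon<\min(1,\delta/2)$.

*Step 1: the branching time.* Average over $t_0$ in the initial segment of $\mathcal I$ of length $\delta T_N/2$. By Fubini's theorem and Markov's inequality, we can choose $t_0$ so that, with time measured from $t_0$,
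$$\int_0^{\sqrt{T_N}}\rho\,dt\to0,\qquad\int_{\mathcal J}\rho\,dt\le\frac{12M\epsilon}\delta,\tag{A.3}$$
where $L=(1+\epsilon)T_N$ and $\mathcal J=[(1-\epsilon)T_N,L]$. Branch the two copies at this time, and take $\omega=1$. In this proof write $z=y-y'$ and $w_i=v_i+K'y$. Let
$$\Omega_1=\Big\{\frac1{2N}\sum_i\int_0^L|w_i-w_i'|_R^2dt\le c_1\Big\}.$$
We will prove that
$$\mathbb P\Big(\Omega_1\cap\Big\{\int_{\mathcal J}|z|^2dt<\eta^2/2\Big\}\Big)\to0.\tag{A.4}$$

This implies the proposition. Indeed, conditional independence gives $\mathbb E|z|^2\le2\mathbb E|y|^2$ and $\mathbb E|w_i-w_i'|_R^2\le2\mathbb E|w_i|_R^2$. By (A.3) and (A.4),
$$\limsup\mathbb P(\Omega_1)\le48M\epsilon/(\delta\eta^2).$$
The quantity in (3.5) is at least $c_1(1-\mathbb P(\Omega_1))$. Let $\epsilon\to0$, and then $c_1\to c_*$.

To prove (A.4), let $t_\eta$ be the first time at which $\int_0^t|z|^2=\eta^2$, capped at $L$. By the triangle inequality, $\Lambda(t_\eta)\le c_2$ on $\Omega_1$.

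*Step 2: removing the noise.* Under (A4), $\mathcal M$ is $\sqrt2\sigma$ times a standard Brownian motion. Let $d\mathcal N=\bar A\mathcal N\,dt+d\mathcal M$ with $\mathcal N(0)=0$. This process has bounded second moments. Put
$$\hat Z=Z-\mathcal N,\qquad\hat V=V+\tilde K\mathcal N,\qquad\hat S(t)=\int_0^t|H\hat Z|^2.$$
Then $\frac d{dt}\hat Z=\mathcal A\hat Z+B\hat V$ and $\hat Z(0)=0$, so $\hat Z$ stays in $\mathcal C$. Moreover,
$$|\hat V|_R\le\theta^{-1}(\alpha\hat S)^{1/2}+\chi,\tag{A.5}$$
where
$$\chi=\big[(|V|^2_R-\theta^{-2}\alpha S)^+\big]^{1/2}+\theta^{-1}\Big(\alpha\int_0^t|H\mathcal N|^2\Big)^{1/2}+|\tilde K\mathcal N|_R.$$

The variable $\mathcal K=\int_0^Le^{-\lambda t}\chi^2\mathbf 1_{\{\Lambda\le c_2\}}dt$ has bounded expectation. For the first term of $\chi$, this is Lemma 3.1. The second contributes at most $c\int_0^Le^{-\lambda t}|H\mathcal N|^2dt$, by Fubini's theorem. The third has bounded second moments.

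*Step 3: initial growth.* Fix $\ell>0$. By (A.3), $\Lambda(\ell)=o_P(1)$. Lemma 3.1 then gives
$$\int_0^\ell|V|^2\le o_P(1)(1+S(\ell)).$$
By (3.2), $S(\ell)\le c_\ell\big(\int_0^\ell|V|^2+\sup_{[0,\ell]}|\mathcal M|^2\big)$. Hence $\int_0^\ell|V|^2=o_P(1)$. Uniformly on $[0,\ell]$, the process $\hat Z$ therefore differs by $o_P(1)$ from
$$\hat Z^0(t)=\int_0^te^{\mathcal A(t-s)}d\mathcal M(s)-\mathcal N(t).$$
The law of $\hat Z^0$ does not depend on $N$. Extend it to all $t\ge0$. By (A5), $e^{-\lambda t}\hat Z^0(t)\to U\mathbf e$ almost surely as $t\to\infty$, where $U$ is a nondegenerate Gaussian variable. Consequently $e^{-2\lambda t}\int_0^t|H\hat Z^0|^2\to U^2$.

Take $\beta$ from Lemma A.1 with $c'=c_3$. Let $\Omega_2$ be the event on which
$$\min_\pm\big|\hat Z(\ell)\hat S(\ell)^{-1/2}\pm\mathbf e\big|\le\beta,\qquad e^{3\lambda\ell/2}\le\hat S(\ell)\le e^{3\lambda\ell},$$
$$\mathcal K\le\ell,\qquad t_\eta>\ell,\qquad\int_0^\ell|\hat Z|^2+\int_0^L|\mathcal N|^2\le T_N^2.$$
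The preceding facts show that $\liminf_N\mathbb P(\Omega_2)\to1$ as $\ell\to\infty$.

*Step 4: continued growth.* Work on $\Omega_1\cap\Omega_2$. Let $t^*\le t_\eta$ be the largest time with $\int_\ell^{t^*}|\hat V|_R^2/\hat S\,dt\le c_3$. Apply Lemma A.1 to $\pm\hat Z(\ell+\cdot)/\hat S(\ell)^{1/2}$. On $[\ell,t^*]$ it gives
$$\hat S(t)\ge c^{-1}e^{\lambda\ell/2}e^{\lambda t},$$
with $c$ independent of $\ell$. By (A.5),
$$\Big(\int_\ell^{t^*}\frac{|\hat V|^2_R}{\hat S}dt\Big)^{1/2}\le\frac{\sqrt{c_2}}\theta+\big(c\,\ell e^{-\lambda\ell/2}\big)^{1/2}<\sqrt{c_3}$$
when $\ell$ is large. Thus $t^*=t_\eta$, and Lemma A.1 yields
$$\int_0^t|\hat Z|^2=\exp\big(2\lambda t+O(\sqrt{T_N})\big),\qquad\ell\le t\le t_\eta.$$

Recall that $z=(\hat Z+\mathcal N)/\sqrt N$. For $t\le\min(t_\eta,(1-\epsilon)T_N)$, we get $\int_0^t|z|^2\le N^{-\epsilon+o(1)}$. If $t_\eta=L$, we would get $\eta^2\ge\int_0^L|z|^2\ge N^{\epsilon-o(1)}$, which is false for large $N$. Hence $t_\eta$ lies in the interior of $\mathcal J$, and $\int_{\mathcal J}|z|^2\ge\eta^2-o(1)$. Letting $\ell\to\infty$ after $N\to\infty$ proves (A.4). □

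## Appendix B. Proofs for Section 4

*Proof of Lemma 4.1.* Apply Itô's formula to
$$\frac1N\sum_i|x_i-x^{(N)}|_P^2+|x^{(N)}|_\Pi^2+2\varphi^\top x^{(N)}.$$
At time $T$ this is the average terminal cost. The martingale part of $\varphi$ is driven by $W_0$, so it has no covariation with $x^{(N)}$. The first equation of (2.2) completes the square in $u_i-u^{(N)}$. The second, together with (4.1), completes the square in $u^{(N)}$. The result is
$$J_{\rm soc}(u)=J^\circ+\mathcal R+\frac1{N^2}\sum_i\mathbb E\int_0^T|b_i|^2_{\Pi-P}\,dt,\tag{B.1}$$
where $J^\circ$ does not depend on $u$.

Write $\tilde x_i=x_i-\bar x$ and $dM_i=b_id\tilde W_i+\sigma dW_i$. Then
$$d\tilde x_i=(\hat A\tilde x_i+Gy+Bv_i)dt+dM_i,\qquad dy=(\bar Ay+Bw^{(N)})dt+dM^{(N)},$$
$$b_i=(C-DK)\tilde x_i+Dv_i+C\bar x+D\bar u+\bar Fx_0.$$
Choose Lyapunov matrices $P_1>0$ for $[\hat A,C-DK]$ and $P_2>0$ for $\bar A$. Put $X=\frac1N\sum_i\mathbb E|\tilde x_i|^2_{P_1}$ and $Y=\mathbb E|y|^2_{P_2}$. For some $\mu_0>0$,
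$$\dot X\le-2\mu_0X+c(1+Y+r),\qquad\dot Y\le-2\mu_0Y+cr+\frac cN(1+X+Y+r),\tag{B.2}$$
with $X(0)\le c$ and $Y(0)\le c/N$.

For a sufficiently large fixed $a$ and all large $N$, the function $Y_1=Y+aX/N$ satisfies $\dot Y_1\le-\mu_0Y_1+c(r+1/N)$. Thus $Y\le c(\bar r+1/N)$. The first inequality in (B.2) then gives $X\le c(1+\bar r)$. This proves the last two bounds in (4.2).

It follows that the last term of (B.1) is at most $c(T+\mathcal R)/N$ in absolute value. The centralized feedback $w_i=0$ is admissible, so $|\inf_{\mathcal U_c}J_{\rm soc}-J^\circ|\le cT/N$. The first bound in (4.2) follows. □

*Proof of Theorem 4.2.* (i) If $v_i=0$, then $dy=\mathcal Ay\,dt+dM^{(N)}$ and $r\le cY$. Hence
$$\sup Y\le N^{\tau-1+o(1)}(1+\sup X).$$
By (B.2), $\sup X\le c(1+\sup Y)$. Therefore $\sup Y\le N^{\tau-1+o(1)}$ and $\mathcal R\to0$. Lemma 4.1 gives $\mathcal L\to0$.

(ii) Suppose $\mathcal L(u)\to0$ along a subsequence. Then $\mathcal R\to0$, by Lemma 4.1. By (4.2) and $v_i=w_i-\tilde Ky$, all three properties in Proposition 3.2 hold along that subsequence. This is impossible. □

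*Proof of Theorem 4.3.* Since $p^\top B\ne0$, the constant $c_*$ is finite.

*Upper bound.* Fix $\epsilon>0$, and take a nearly optimal path in (3.4). Approximating its control and correcting the endpoint, we may take the control bounded. The endpoint lies in $\mathcal C$ and in the stable subspace $\ker p^\top$. Let it decay freely for a long time, and then steer it to zero at an arbitrarily small cost.

Prefix the free motion $e^{\lambda t}\mathbf e$ on $[-\ell,0]$. Its signal energy is $1-e^{-2\lambda\ell}$. For large $\ell$, we obtain a pulse whose price (3.9) is at most $c_*+\epsilon$.

Start a reset with this pulse at each positive multiple of $L=T_N-\sqrt{T_N}$. Let $\Psi$ be the final matrix in (3.8). Since $\Psi\mathbf e=0$, assumption (A5) implies that $\|\Psi e^{\mathcal At}\|$ decays exponentially in $t$. If $Y_j$ is the value of $\mathbb E|y|^2$ at the end of the $j$th reset, and $Y_0=\mathbb E|y(0)|^2$, then
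$$Y_{j+1}\le o(1)Y_j+c/N.$$
Thus $Y_j\le c/N$ for all $j$, and
$$\sup_t\mathbb E|y(t)|^2\le\frac{ce^{2\lambda L}}N=ce^{-2\lambda\sqrt{T_N}}.$$
By (3.7) and (3.9),
$$\mathcal R\le(c_*+\epsilon+o(1))\lfloor T/L\rfloor+cTe^{-2\lambda\sqrt{T_N}}.$$
Lemma 4.1 now gives the upper bounds in (4.3) and (4.4), on letting $\epsilon\to0$ sufficiently slowly. Comparison with Theorem 4.2(ii) shows that $c_*>0$.

*Lower bound.* Take responses with $\mathcal L(u)\le\varepsilon^*+1/N$. By the upper bound and Lemma 4.1,
$$\int_0^T\rho\,dt\le c(1+T/T_N).$$
If $\tau$ is finite and not an integer, $[0,T]$ contains $\lfloor\tau\rfloor$ disjoint intervals of length $(1+\delta)T_N$ for some $\delta>0$. Apply Proposition 3.3 to each of them with $K'=\tilde K$. This gives $\liminf\mathcal R\ge c_*\lfloor\tau\rfloor$.

If $T/T_N\to\infty$, take $\lfloor T/((1+\delta)T_N)\rfloor$ such intervals, with $\delta\le1$. All but a fraction $c/M$ of them satisfy $\int_{\mathcal I}\rho\le M$. Apply Proposition 3.3 to the one among these with the smallest $\int_{\mathcal I}r$. We obtain
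$$\liminf\frac{\mathcal R\,T_N}T\ge\frac{(1-c/M)c_*}{1+\delta}.$$
Let $M\to\infty$ and $\delta\to0$. In both cases, Lemma 4.1 transfers the bound to $\varepsilon^*$.

*The scalar constant.* In (3.4), put $s=1+\int_0^tH^2z^2$ and $\xi=z/\sqrt s$. Then
$$\dot\xi=\phi(\xi)+Bv/\sqrt s,\qquad\phi(\xi)=\lambda\xi-\tfrac12H^2\xi^3.$$
Conversely, any path $\xi$ determines $s=\exp\int_0^tH^2\xi^2$ and $z=\xi\sqrt s$. We must therefore join $\xi_*=\sqrt{2\lambda}/|H|$ to $0$ at least cost. The cost is
$$\frac R{B^2}\int(\dot\xi-\phi(\xi))^2dt=\frac R{B^2}\Big[\int(\dot\xi+\phi(\xi))^2dt+4\int_0^{\xi_*}\phi(x)dx\Big].$$
The last term in the bracket equals $2\lambda^2/H^2$. The first can be made arbitrarily small by following $\dot\xi=-\phi(\xi)$, with linear interpolation near the two zeros $\xi_*$ and $0$ of $\phi$. This proves (4.5). □

## Appendix C. Proofs for Section 5

For a profile in $\mathcal U_d$, define
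$$g_i(t)=u_i(t)+Kx_i(t)+R^{-1}B^\top\mathbb E\Big[\int_t^Te^{\hat A^\top(s-t)}f(x^{(N)}(s),x_0(s))ds\,\Big|\,\mathcal F^i_t\Big].$$
Let $\delta$ be square integrable and $\mathcal F^i$-adapted, and let $\dot\Delta=\hat A\Delta+B\delta$ with $\Delta(0)=0$. In $J_i$, replace $(x_i,u_i)$ by $(x_i+\Delta,\,u_i-K\Delta+\delta)$ while keeping the process $x^{(N)}$ fixed.

Apply Itô's formula to $2x_i^\top P\Delta+|\Delta|_P^2$ and use (2.2). The change in cost is
$$\mathbb E\int_0^T\big(2(u_i+Kx_i)^\top R\delta+2f^\top\Delta+|\delta|_R^2\big)dt=\mathbb E\int_0^T\big(2g_i^\top R\delta+|\delta|_R^2\big)dt.\tag{C.1}$$

*Proof of Theorem 5.1.* We first show that
$$\max_i\mathbb E\int_0^T|g_i|_R^2dt\to0.\tag{C.2}$$
Put $M=N^{1/4}$. Let $\delta(t,x)$ be a local strategy with $\int_0^T|\delta|_R^2\le2M$ along every path. Follower $i$, whose new state is denoted by $x_i'$, may deviate to
$$u_i'=\gamma_i(t,x_i'-\Delta^N)-K\Delta^N+\delta(t,x_i'-\Delta^N),$$
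where
$$\dot\Delta^N=(\hat A+G/N)\Delta^N+B\delta(t,x_i'-\Delta^N),\qquad\Delta^N(0)=0.$$
This is again a local strategy. The $L^2$ and supremum norms of $\Delta^N$ are $O(\sqrt M)$.

After the deviation, $(x_i'-\Delta^N,(x_j')_{j\ne i})$ solves the original closed-loop equations with each $W_j$, $j\ne i$, shifted by $\int H\Delta^N/N\,dt$. By Girsanov's theorem, its law has a density $\mathcal D$ with respect to the original law, and $\mathbb E(\mathcal D-1)^2\le cM/N$.

The new cost is therefore the expectation of $\mathcal D$ times the realized cost at
$$(x_i+\Delta^N,\ u_i-K\Delta^N+\delta,\ x^{(N)}+\Delta^N/N).$$
By (5.1), this realized cost has $L^2(\mathbb P)$ norm $O(T+M)$. Also, $\Delta^N-\Delta=O(\sqrt M/N)$ in both norms. The actual change in cost thus differs from (C.1) by
$$O\big((T+M)\sqrt{M/N}\big)=o(1).$$
By the Nash property, (C.1) is at least $-\varepsilon_N-o(1)$, uniformly over these $\delta$.

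This bound extends to every $\mathcal F^i$-adapted $\delta$ with $\int|\delta|_R^2\le M$. Indeed, approximate $\delta$ in $L^2$ by bounded step processes $\delta^k$ that are Lipschitz in the past of $x_i$. Multiply them by a Lipschitz cutoff of $\int_0^t|\delta^k|^2_R$ that equals one on $[0,M]$ and zero beyond $2M$.

Now take $\delta=-g_i$ until $\int_0^t|g_i|_R^2$ reaches $M$, and $\delta=0$ afterwards. Then
$$\mathbb E\Big[M\wedge\int_0^T|g_i|^2_R\,dt\Big]\le\varepsilon_N+o(1).$$
By (5.1), $\mathbb E(\int_0^T|g_i|_R^2)^2\le cT^2=o(M)$. This proves (C.2).

Let $y=x^{(N)}-\bar x$. We may assume it is square integrable. Put
$$\psi(t)=R^{-1}B^\top\int_t^Te^{\hat A^\top(s-t)}(PG-Q\Gamma)y(s)ds.$$
An $\mathcal F_T^0$-measurable variable has the same conditional expectation given $\mathcal F^i_t$ as given $\mathcal F_t^0$. Hence (3.1) holds, for a suitable $\mathcal F^0$-adapted $\bar u$, with
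$$v_i=g_i-\mathbb E[\psi(t)\mid\mathcal F^i_t].\tag{C.3}$$

Suppose $\mathbb E\sup_t|y|^2\to0$ along a subsequence. Since $|\psi|\le c\sup_t|y|$, Doob's inequality and (C.2) imply property (c) of Proposition 3.2. Property (b) is immediate, and (a) holds because $b_i=0$. This contradiction proves (5.2).

For (5.3), we may pass to a subsequence on which $\mathbb E\int_0^T|y|^2$ has a finite limit. By (C.2), (C.3) and Young's inequality,
$$\frac1N\sum_i\mathbb E\int_0^T|v_i|_R^2dt\le\gamma_0^2\,\mathbb E\int_0^T|y|^2dt+o(1).$$
Apply Proposition 3.3 with $K'=0$ on $\lfloor\tau\rfloor$ disjoint intervals. □

For the remaining proofs, define
$$\Phi_h(\pi)=\kappa h\pi^2+(\mu-\lambda)\pi-1,\qquad0<h\le1.$$
Let $\pi_h$ be its positive root. Then $s_h=\lambda-\kappa h\pi_h$ is the smaller root of $(s-\lambda)(s-\mu)=\kappa h$. It decreases in $h$, tends to $\min(\lambda,\mu)$ as $h\to0$, and satisfies $s_1<0$.

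*Proof of Lemma 5.2.* Consider
$$\dot\zeta=\lambda\zeta-\kappa hq,\qquad\dot q=\mu q-\zeta,\qquad\dot\Sigma=H^2\zeta^2,\qquad h=\frac\Sigma{1+\Sigma}.$$
Start from $\Sigma=\epsilon>0$, $\zeta=\sqrt{2\lambda\epsilon}/|H|$ and $q=\beta>0$. The solution exists for all later times. While $\zeta>0$, the ratio $\pi=q/\zeta$ solves $\dot\pi=\Phi_h(\pi)$.

The functions $\zeta$ and $q$ cannot vanish together, and whichever vanishes first does so transversally. For small $\beta$, $q$ vanishes first. For large $\beta$, $\pi$ blows up, so $\zeta$ vanishes first. These alternatives define disjoint open sets of $\beta$. Hence for some $\beta$ both functions stay positive forever.

For this solution $\pi\le\pi_{h(t)}$, since otherwise the monotonicity of $h$ would force $\pi$ to blow up. Thus
$$s_{h(t)}\le\dot\zeta/\zeta\le\lambda.$$
Fix $\Sigma_1>0$ so small that $\nu:=s_{\Sigma_1/(1+\Sigma_1)}>0$, and take $\epsilon<\Sigma_1$. While $\Sigma\le\Sigma_1$, integration gives
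$$2\nu\Sigma\le\dot\Sigma=H^2\zeta^2\le2\lambda\Sigma.\tag{C.4}$$
Shift time so that $\Sigma(0)=\Sigma_1$. The values at time $0$ are bounded, and the starting time tends to $-\infty$ as $\epsilon\to0$. A subsequence converges locally uniformly to a solution on $\mathbb R$. It satisfies $\zeta>0$ and $0\le\pi\le\pi_{h(t)}$, and (C.4) holds for $t\le0$. In particular, $\Sigma(-\infty)=0$.

We also have $\pi\ge\pi_{h(\infty)}$, since otherwise $\pi$ would become negative. If $\Sigma(\infty)=\infty$, then $\dot\zeta/\zeta\to s_1<0$, which would make $\Sigma(\infty)$ finite. Hence $\zeta\in L^2(\mathbb R)$. Finally, $q\le c\zeta$ for $t\ge0$, so $q$ is given by the integral in (5.5). □

*Proof of Theorem 5.3.*

*Step 1: the MF equilibrium.* Let $\dot\pi=\Phi_1(\pi)$ with $\pi(T)=0$. Then $0\le\pi<\pi_1$, and $\pi(t)\to\pi_1$ as $T-t\to\infty$. Substitution shows that (3.6), (5.4) is solved by $B(\bar u+K\bar x)=-\kappa\pi\bar x-\bar\psi$, where
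$$\bar\psi(t)=\mathbb E\Big[\int_t^Te^{-\int_t^s(\mu+\kappa\pi)}\Big(\kappa\pi F+\frac{B^2}R(PF-Q\Gamma_1)\Big)x_0\,ds\,\Big|\,\mathcal F_t^0\Big].$$
The drift coefficient of $\bar x$ is $\lambda-\kappa\pi$. It is at most $s_1/2$ outside a terminal interval of bounded length. Thus $\bar x$ and $\bar u$ have uniformly bounded fourth moments.

*Step 2: a pulse close to $\zeta$.* Put $v=-\kappa hq/B$, so that $\dot\zeta=\lambda\zeta+Bv$. For large $\ell$, define
$$v^\ell=v\mathbf 1_{[-\ell,\ell]},\qquad\zeta^\ell(t)=-\int_t^\infty e^{\lambda(t-s)}Bv^\ell(s)ds,\qquad q^\ell(t)=\int_t^\infty e^{-\mu(s-t)}\zeta^\ell(s)ds.$$
As $\ell\to\infty$, these converge in $L^2(\mathbb R)$ to $v,\zeta,q$, and $\zeta^\ell\to\zeta$ uniformly. The pair $(\zeta^\ell,v^\ell)$ is a pulse on $[-2\ell,\ell]$. Let $k^\ell$ be its kernel (3.7), extended by zero, and let $\Sigma^\ell(t)$ be the denominator of this kernel.

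We claim that $\Sigma^\ell\ge\Sigma/c$ on $[-\ell,\ell]$, uniformly in large $\ell$. On $[-\ell,0]$,
$$\zeta^\ell(t)=\zeta(t)-e^{\lambda(t-\ell)}\zeta(\ell)\ge\zeta(t)/2,$$
because $\zeta(t)\ge e^{\lambda t}\zeta(0)$ there. Also, $\dot\zeta^\ell\le\lambda\zeta^\ell$ gives $\Sigma^\ell\ge(\zeta^\ell)^2/c$ on this interval. The claim for $t\le0$ now follows from (C.4). For $t\ge0$, it follows from monotonicity and $\Sigma(\infty)<\infty$.

Consequently $\|k^\ell(t,\cdot)\|_{L^2}\le cq(t)$. By dominated convergence,
$$k^\ell(t,s)\to-\frac\kappa B\,\frac{q(t)H\zeta(s)}{1+\Sigma(t)}\qquad\text{in }L^2(\{s\le t\}).$$
Since $v+\kappa q/B=\kappa q/(B(1+\Sigma))$, we conclude that
$$\epsilon^\ell(t,s):=k^\ell(t,s)+\Big(v^\ell(t)+\frac\kappa Bq^\ell(t)\Big)H\zeta^\ell(s)\to0\qquad\text{in }L^2(\{s\le t\}).\tag{C.5}$$

*Step 3: timing the resets.* Fix $\ell$. In Steps 3–5, the $O(\cdot)$ and $o(\cdot)$ terms may depend on it. For $1\le j\le\lfloor\tau\rfloor$, run the shifted reset on $[t_j-2\ell,t_j+\ell]$. Choose the $t_j$ successively so that
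$$U_j:=y(t_j-2\ell)/\zeta^\ell(-2\ell)$$
has variance one. Between resets, $dy=\lambda y\,dt+\sigma dW^{(N)}$. Each reset leaves a variance $O(1/N)$. Hence $t_j=jT_N+O(1)$.

By (3.8), the $U_j$ are linear in the increments of $W^{(N)}$ on disjoint intervals. They are therefore independent standard normal variables, independent of $\mathcal F^0_T$. Moreover,
$$\mathbb E\sup_{t\le T}\Big|y(t)-\sum_jU_j\zeta^\ell(t-t_j)\Big|^2=O(N^{-a})\quad\text{for some }a>0.\tag{C.6}$$
To verify this, consider the three kinds of intervals.

- During a reset, (3.8) gives an error $O(1/N)$.
- Before the $j$th reset, solve the equation for $y$ backward from $t_j-2\ell$. This gives $U_j\zeta^\ell(t-t_j)$ minus $\int_t^{t_j-2\ell}e^{\lambda(t-s)}\sigma\,dW^{(N)}$. The expected squared supremum of this integral is $O(T/N)$.
- After the last reset, $\mathbb E\sup y^2\le N^{\tau-\lfloor\tau\rfloor-1+o(1)}$.

In each case, the earlier shifted profiles vanish and the later ones are $O(N^{-1/2})$.

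*Step 4: the first-order condition.* By (5.4), $g_i(t)=\mathbb E[E_i(t)\mid\mathcal F_t^i]$, where
$$E_i(t)=v_i(t)+\frac\kappa B\int_t^Te^{-\mu(s-t)}y(s)ds.$$
The filtration $\mathcal F^i$ is generated by $\mathcal F^0$ and $I_i$. The pair $(y,I_i)$ is centered Gaussian and independent of $\mathcal F_T^0$. Thus $g_i(t)$ is the orthogonal projection of $E_i(t)$ onto the variables $\int_0^t\phi\,dI_i$, with $\phi$ deterministic.

Since $W_i-W^{(N)}$ is independent of $(y,W^{(N)})$,
$$\mathbb E\Big(\int_0^t\phi\,dI_i\Big)^2\ge(1-1/N)\|\phi\|_{L^2}^2,\qquad\Big|\mathbb E\,U_j\int_0^t\phi\,dW_i\Big|\le N^{-1/2}\|\phi\|_{L^2}.$$
By (C.6), up to an error that is polynomially small in $N$,
$$E_i(t)=\sum_j\Big[\int_0^tk^\ell(t-t_j,s-t_j)\,dW_i(s)+U_j\Big(v^\ell+\frac\kappa Bq^\ell\Big)(t-t_j)\Big].$$
Hence, for some $a'>0$,
$$\mathbb E\Big[E_i(t)\int_0^t\phi\,dI_i\Big]=\sum_j\int_0^t\phi(s)\,\epsilon^\ell(t-t_j,s-t_j)\,ds+O(N^{-a'})\|\phi\|_{L^2}.$$
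Taking the supremum over $\phi$ and integrating in $t$, we get
$$\Big(\mathbb E\int_0^Tg_i^2dt\Big)^{1/2}\le2\lfloor\tau\rfloor\,\|\epsilon^\ell\|_{L^2}+o(1).\tag{C.7}$$

*Step 5: arbitrary local deviations.* Let follower $i$ use another local strategy, and mark the resulting processes by primes. Write $v_i'$ as the reset rule applied to $I_i'$, plus a remainder $\delta^0$. By linearity, $y'-y=\mathcal T\delta^0$ for a deterministic causal integral operator $\mathcal T$.

An impulse in $\delta^0$ enters the average with the factor $B/N$. It grows by at most $O(\sqrt N)$ before the next complete reset erases it or the horizon ends. Thus the kernel of $\mathcal T$ is $O(N^{-1/2})$.

We have $I_i'=I_i+H\int\mathcal T\delta^0dt$. Consequently $(x_i',I_i')$ solves a Lipschitz system driven by $I_i$, with $\mathcal F^0$-adapted coefficients. It follows that $\delta:=v_i'-v_i$ is adapted to the original filtration $\mathcal F^i$. Also,
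$$\|\delta-\delta^0\|_{L^2}=O(TN^{-1/2})\|\delta^0\|_{L^2}.$$
The actual changes in $x_i$, $u_i$ and $x^{(N)}$ therefore differ from those in (C.1) by $O(TN^{-1/2})\|\delta\|_{L^2}$, both in $L^2(0,T)$ and at time $T$. Hence
$$
\begin{aligned}
J_i'-J_i&\ge R\,\mathbb E\int_0^T(2g_i\delta+\delta^2)dt-O(T^2N^{-1/2})\Big(1+\mathbb E\int_0^T\delta^2dt\Big)\\
&\ge-2R\,\mathbb E\int_0^Tg_i^2dt-o(1),
\end{aligned}
$$
uniformly over all deviations.

Finally, let $\ell=\ell_N\to\infty$ sufficiently slowly. By (C.5) and (C.7), the responses are $o(1)$-Nash. Equation (C.6) and the convergence of $\zeta^\ell$ give (5.6). The processes $y$, $v_i$ and $x_i-\bar x$ are Gaussian. Their variances are uniformly bounded because $\zeta^\ell$, $v^\ell$ and $\|k^\ell(t,\cdot)\|_{L^2}$ are. Together with Step 1, this proves (5.1). □
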